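# Approximate Voronoi Diagrams: Measuring the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the size of a $c$-approximate Voronoi diagram of $n$ sites in $\mathbb{R}^d$ depends on $d$, when the cells may have any simple shape. Let $c=1+\varepsilon$. In Euclidean space, for $d^{\omega(1)}\le n\le \exp(d^{1/10})$, the optimal size is $\big(c^2/(c^2-1)\big)^{d+o(d)}$. It is attained by a partition in which a query can be located in time polynomial in $d$. For the maximum norm the optimal base is $\lceil 2/\varepsilon\rceil$ whenever $2/\varepsilon$ is not an integer. For every norm and all sufficiently large $n$, the optimal number of cells per site, with overlaps allowed, lies between $(1+1/\varepsilon)^{d-o(d)}$ and $(1+2/\varepsilon)^{d+o(d)}$.

In particular, the factor $O(1/\varepsilon)^d$ in the diagram of Har-Peled, Indyk and Motwani cannot be improved in high dimensions, although its exponent can be halved when $d$ is constant.

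**ACM Classification:** F.2.2

**AMS Classification:** 68U05, 68W25, 52C17

**Key words and phrases:** approximate nearest neighbor, Voronoi diagrams, high dimensions, isoperimetry

## 1 Introduction

Let $P$ be a set of $n$ points, called *sites*, in a $d$-dimensional normed space. A *$c$-approximate Voronoi diagram* of $P$ divides the space into simple cells and assigns a site to each cell. For every point of a cell, the assigned site must be at most $c=1+\varepsilon$ times as far as the nearest site. A nearest neighbor query is then answered by finding the cell that contains it.

Har-Peled, Indyk and Motwani [12] constructed such a diagram with $n\log^2 n\cdot O(1/\varepsilon)^{d+1}$ cells, each a cube or the difference of two cubes. The same paper gives randomized search structures of polynomial size. These answer each fixed query correctly with good probability, whereas the diagram is correct everywhere.

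For constant $d$, the diagram has since been made much smaller. The dependence on $n$ became linear [5], and with regions adapted to the shape of the input, the dependence on $\varepsilon$ dropped to $1/\varepsilon^{d/2}$ [4, 1]. These bounds hide factors that depend on $d$. They do not tell us whether better cells help when the dimension is high, or how large the best diagram is in that case.

**Our results.** We give upper and lower bounds that match either exactly in the base of the exponential, or up to replacing $\varepsilon$ by $\varepsilon/2$. The lower bounds allow cells from any family of moderate VC dimension. They also allow the cells to overlap and to store many candidate sites. All the upper bounds store one site per cell.

1. In Euclidean space, for fixed $c>1$ and $n\le\exp(d^{1/10})$, every set of $n$ sites has a $c$-approximate Voronoi partition with
$$\left(\frac{c^2}{c^2-1}+\eta\right)^d$$
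cells, for any constant $\eta>0$ and large $d$. The cell of a query is found in time $d^{O(1)}$ (Theorem 4.7).

   1b. The base $c^2/(c^2-1)$ is optimal. This remains true if every cell may have $n/d^5$ facets and store $n/d$ sites (Theorem 4.1).

2. In **every** norm, and for all $n$, $d$ and $\varepsilon$, there is a diagram with $n(1+2/\varepsilon)^d\cdot O(d^2\log^3(d+\varepsilon+1/\varepsilon))$ overlapping cells, each a ball or a shell (Theorem 3.4).

   2b. In **every** norm, for large $n$, some inputs require $n(1+1/\varepsilon)^d/d^{O(1+1/\varepsilon)}$ cells of polynomial complexity (Theorem 3.1).

3. In the maximum norm, for $d^{\omega(1)}\le n\le\exp(d^{1/10})$ and $2/\varepsilon$ not an integer, the optimal size is $\lceil 2/\varepsilon\rceil^{d}\,2^{\pm o(d)}$ (Theorem 5.1).

The exact Euclidean Voronoi diagram has $n$ cells with fewer than $n$ facets each. By (1b), reducing the number of facets per cell by a factor $d^5$ forces exponentially many cells, whatever constant approximation is allowed. By (2b), no choice of simple cells gives a bound $n(C/\varepsilon^{\beta})^d$ with absolute constants $C$ and $\beta<1$.

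Results (2) and (2b) together show that, in every norm, size $n\cdot d^{O(1)}$ is achievable for all inputs if and only if $c=\Omega(d/\log d)$. By (3), the base $1+2/\varepsilon$ in (2) is approached by the maximum norm as $2/\varepsilon$ decreases to an integer.

These results have limits. They concern diagrams, and do not bound the space of arbitrary data structures. The construction in (2) is a cover, and comes with no point location algorithm. We do not close the gap between (2) and (2b) for a given norm, and we do not consider preprocessing time.

**Our techniques.** For the lower bounds we choose the sites at random. A simple cell cannot be shaped to avoid many random sites. So if it is large, an isoperimetric inequality forces it to come close to a site that it does not store.

The main work is in result (1). Locating the query in a ball of radius $\alpha$ times its distance from the origin takes about $\alpha^{-d}$ cells. With $\alpha=1-1/c^2$ this suffices if the center of the ball is nearly orthogonal to all sites. If it is not, we cannot start again, since a second attempt would square the size. We therefore build the center in many small steps, and keep it uncorrelated with all sites throughout by means of an exponential potential. Before each step we record the coordinate of the query along the gradient of the potential. These extra measurements are cheap, and they only bring the procedure closer to stopping.

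For (2) we choose balls at random, with a density that decays as the $d$th power of the distance to the sites. A computation along each ray from the query shows that every query is covered with the right probability, in any norm.

### 1.1 Related work

**Diagrams.** Arya, Malamatos and Mount [6] give space-time tradeoffs in constant dimension, and lower bounds when the cells are fat boxes. The bound $O(n/\varepsilon^{d/2})$ is due to Arya, da Fonseca and Mount [4]. Abdelkader and Mount [1] study diagrams made of overlapping ellipsoids. Arya, Mount, Vigneron and Xia [7] treat doubling spaces, and their bounds contain a factor $2^{O(d)}$ with an unspecified base.

**Lower bounds.** Deriving nearest neighbor lower bounds from expansion is a known method. Liu [16] proved strong bounds for deterministic search in the Hamming cube, and Andoni, Croitoru and Pătraşcu [2] treated decision trees in the maximum norm. Panigrahy, Talwar and Wieder [18] treated general metrics. Pestov [19] combined concentration with VC dimension to study indexing schemes. Random points on a sphere are also the standard hard input for hashing [3]. Our Lemma 2.1 adapts these ideas to diagrams. What we add are the sharp bases, the bound linear in $n$ for every norm, and the matching constructions.

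**Tools.** Section 3 uses the random covering argument of Rogers [20] and a counting argument for nets in the spirit of [13]. Section 4 uses greedy successive quantization, known from source coding [22], and the exponential potential of Spencer [21]. It also uses a greedy loop of the kind found in core-set constructions [8]. The median step in Section 5 follows the approach of Indyk [14].

### 1.2 Notation

Throughout, $d\ge2$. We write $\|\cdot\|$ for the norm under consideration, $|\cdot|$ for the Euclidean norm, and $B(x,r)$ for a closed ball. Let $D(x)=\min_{p\in P}\|x-p\|$. For a set $A$, let $A^r$ be the set of points at distance at most $r$ from $A$.

**Definition 1.1.** A *$c$-diagram* of $P$ is a finite collection of *cells* covering $\mathbb{R}^d$, each with a list of sites called its *representatives*. For every cell and every $x$ in it, some representative $p$ must satisfy $\|x-p\|\le cD(x)$. The *size* of the diagram is the number of cells. It is an *$(\mathcal F,t)$-diagram* if all cells belong to the family $\mathcal F$ and all lists have length at most $t$.

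The family $\mathcal F$ is fixed before $P$ is chosen. We use three standard facts about a family of VC dimension $v\ge1$ [10, 17].

- It has at most $(|Q|+1)^v$ distinct intersections with a finite set $Q$.
- Intersections of at most $k$ of its members form a family of VC dimension $O(kv\log 2k)$.
- With probability at least $3/4$, a sample of $O((v/q)\log(2/q))$ random points meets every member of measure at least $q$. We apply this only to spherical caps.

Halfspaces, Euclidean balls and their complements have VC dimension $O(d)$. The homothets of a polytope with $F$ facets have VC dimension $O(d\log F)$.

**Definition 1.2.** A *search tree* has two kinds of internal nodes. A *measurement* evaluates a linear function of the query $x$, or the Euclidean distance from $x$ to a fixed point. It branches on which of finitely many intervals contains the value. A *selection* evaluates a list of affine functions of $x$, and branches on the first one that attains the maximum. Each leaf stores a site. The *cost* of a path is the number of functions evaluated on it, and its *weight* is the product of the degrees of its internal nodes.

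Nodes that no query reaches are deleted. The leaves partition the space, and the region of a leaf of cost $k$ is an intersection of $O(k)$ halfspaces, balls and complements of balls. A tree whose paths all have weight at most $W$ has at most $W$ leaves, because a uniformly random descent reaches each leaf with probability at least $1/W$. A path of cost $k$ in such a tree is followed in time $O(kd+\log W)$.

## 2 Reduction from diagram size to isoperimetry

All three lower bounds follow from one lemma. It involves a finite set $Q$ of queries, a probability measure $\nu$ on $Q$, and a distribution $\mu$ of sites.

**Lemma 2.1.** *Let $\mathcal F$ have VC dimension at most $v$, let $t\le n/2$, and put*
$$m=v\ln(|Q|+1)+t\ln n+1 .$$
*Suppose that $cr<R$, and that for some $N>0$:*

*(i) every open ball of radius $R$ centered in $Q$ has $\mu$-measure at most $1/(8n)$;*

*(ii) every $A\subseteq Q$ with $\nu(A)\ge 1/(2N)$ satisfies $\mu(A^r)\ge 2m/n$.*

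*Then there is a set of at most $n$ sites for which every $(\mathcal F,t)$-diagram has more than $N$ cells. This holds even if the diagram only has to cover $Q$ and be correct on $Q$.*

*Proof.* Draw $p_1,\dots,p_n$ independently from $\mu$. Call $x\in Q$ *far* if $D(x)\ge R$. By (i) and Markov's inequality, the far points have $\nu$-measure at least $1/2$ with probability at least $3/4$.

For $C\in\mathcal F$ and a set $I$ of $t$ indices, let
$$A(C,I)=\{x\in C\cap Q:\ \|x-p_i\|\ge R\text{ for all }i\in I\}.$$
Condition on the sites indexed by $I$. If $\nu(A(C,I))\ge1/(2N)$, then by (ii) the other $n-t$ sites all miss $A(C,I)^r$ with probability at most $e^{-m}$. There are at most $e^{m-1}$ pairs $(C\cap Q,I)$. Hence, with probability at least $1-1/e$, every set $A(C,I)$ of measure at least $1/(2N)$ has a site within distance $r$.

Fix sites for which both events hold, and consider a diagram with at most $N$ cells. Some cell $C$ contains far points of total measure at least $1/(2N)$. Let $I$ include an index for each of its representatives. The set $A(C,I)$ contains all these far points, so it contains a point $x$ with $D(x)\le r$. Every representative of $C$ is at distance at least $R>cD(x)$ from $x$, a contradiction. □

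When the natural query distribution is continuous, we *discretize it at precision $\zeta$*. That is, we take a maximal $\zeta$-separated subset $Q$ of its support, and move all mass to nearest points of $Q$. Each $A\subseteq Q$ then receives its mass from a Borel set $\tilde A\subseteq A^\zeta$.

## 3 Arbitrary norms

In this section $\|\cdot\|$ is any norm on $\mathbb{R}^d$ and $\varepsilon>0$ is arbitrary. All hidden constants are absolute.

### 3.1 Lower bound

**Theorem 3.1.** *Let $\mathcal F$ have VC dimension at most $v$, and let $n\ge t\,d^d$. There is a set of $n$ sites for which every $(\mathcal F,t)$-diagram has size at least*
$$n\,(1+1/\varepsilon)^d\big/(dvt)^{O(1+1/\varepsilon)} .$$

*Proof.* Every site must be a representative of some cell, so the size is at least $n/t$. If $c>d$, then $(1+1/\varepsilon)^d\le4$ and this suffices. Assume that $c\le d$.

We first use $n_0=t\,d^d$ sites. Let $\Lambda=(8n_0)^{1/d}\ge d$, and let $\mu$ be uniform on $B(0,\Lambda)$. Obtain $(Q,\nu)$ by discretizing the uniform distribution on $B(0,\Lambda-1)$ at precision $1/(2d)$. Then $|Q|\le(5d\Lambda)^d$, so $m=(dvt)^{O(1)}$. Set
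$$R=1,\qquad r=\frac1c-\frac1{2d},\qquad r'=\frac1c-\frac1d,\qquad \rho=(16m)^{1/d}-r',\qquad N=\frac12\left(\frac{\Lambda-1}{\rho}\right)^d .$$
Condition (i) holds because $\Lambda^{-d}=1/(8n_0)$.

If $\nu(A)\ge1/(2N)$, then $\tilde A$ has at least the volume of a ball of radius $\rho$. By the Brunn–Minkowski inequality, $\tilde A^{r'}$ has at least the volume of a ball of radius $\rho+r'$. This set lies in $A^r\cap B(0,\Lambda)$. Therefore $\mu(A^r)\ge16m/\Lambda^d=2m/n_0$, which is (ii).

To estimate $N$, let $a=1-1/c$, so that $1/a=1+1/\varepsilon$. Let $z=(16m)^{1/d}+1/d-1$. Bernoulli's inequality gives
$$\rho=a(1+z/a)\le a(1+z)^{1/a},$$
and $(1+z)^d\le16em$. Since $(1-1/\Lambda)^d\ge1/4$, we obtain
$$N\ge n_0\rho^{-d}\ge n_0(1+1/\varepsilon)^d(16em)^{-(1+1/\varepsilon)} .$$

For general $n$, apply Lemma 2.1 to each of $\lfloor n/n_0\rfloor$ translates of this configuration. Place the translates far apart, and add remote sites to bring the total to $n$. Only sites of a given translate can be correct answers to its queries. So more than $N$ cells meet the query set of each translate, and each cell meets at most $t$ of these sets. The size is therefore at least $\lfloor n/n_0\rfloor N/t$. □

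### 3.2 Scales

We turn to the upper bound. Put
$$\kappa=\frac{c-1}{c+1}=\frac1{1+2/\varepsilon},\qquad \eta=\frac{\kappa}{8d},\qquad K=2c+3 .$$
For any point $u$, the ball $B(u,\kappa D(u))$ is a correct cell when represented by the site nearest to $u$. Indeed, a point $x$ of this ball is within $(1+\kappa)D(u)$ of that site, while $D(x)\ge(1-\kappa)D(u)$. We call it the *safe ball* at $u$. Safe balls will be needed only at scales where distinct sites interact.

For $j\in\mathbb Z$, let $R_j=2^j$. Choose sets $P_j\subseteq P$ with $P_{j+1}\subseteq P_j$, such that distinct points of $P_j$ are at distance at least $\eta R_j$, and every site is within $\eta R_j$ of $P_j$. Suitable prefixes of a farthest-first ordering of $P$ have these properties. Call $p\in P_j$ *crowded at $j$* if another point of $P_j$ lies within $KR_j$ of it. Let $n_j$ be the number of such points.

**Lemma 3.2.** *We have $\sum_j n_j\le2hn$, where $h=\lceil\log_2(3K/\eta)\rceil$. Moreover, the shells*
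$$\{x: R_j\le\|x-p\|\le(2+\eta)R_j\},\qquad p\in P_j\text{ not crowded at }j,$$
*together with the sites themselves, are covered by at most $(2h+1)n$ correct cells. Each of these is a ball or a possibly unbounded shell.*

*Proof.* Points of $P_{j+h}$ are at least $3KR_j$ apart. So every point of $P_{j+h}$ that is crowded at $j$ has a point of $P_j\setminus P_{j+h}$ within $KR_j$, and no two of them share such a point. Hence $n_j\le2|P_j\setminus P_{j+h}|$. A site lies in $P_j\setminus P_{j+h}$ for at most $h$ values of $j$, which proves the first claim.

Let $x$ lie in one of the shells, and let $q$ be any site. If $\|q-p\|\le\eta R_j$, then $\|x-q\|\ge(1-\eta)\|x-p\|\ge\|x-p\|/c$. Otherwise $q$ is within $\eta R_j$ of another point of $P_j$. As $K\ge5$, we then have $\|x-q\|\ge(3-2\eta)R_j\ge\|x-p\|$. Thus $p$ is a correct representative of the shell.

For each $p$, merge the shells over every maximal run of consecutive indices $j$ at which $p$ is in $P_j$ and not crowded. There are at most $n+\sum_jn_j$ runs. Each site $p$ has a run that is unbounded below, and we add the point $p$ to that cell. □

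### 3.3 Covering by balls

Fix $j$ and write $R=R_j$. For any point $x$, let $p(x)$ be its nearest point in $P_j$, so that
$$D(x)\le\|x-p(x)\|\le D(x)+\eta R .$$
Let $X_j$ be the set of points $x$ such that $R\le D(x)<2R$ and $p(x)$ is crowded at $j$. Lemma 3.2 covers every point outside $\bigcup_jX_j$.

Let $V$ be the volume of the unit ball. Define a measure $\lambda_j$ with density
$$\frac1V\sum_{p\text{ crowded at }j}\frac{\mathbf 1\big[R/2\le\|u-p\|\le KR\big]}{\|u-p\|^{d}} .$$
In polar coordinates $u=x+sw$ with $\|w\|=1$, Lebesgue measure is $Vd\,s^{d-1}\,\mathrm ds$ times a probability measure on the directions $w$. Hence $\lambda_j$ has total mass $n_jd\ln(2K)$.

**Lemma 3.3.** *For every $x\in X_j$, the points $u$ whose safe ball contains $B(x,\kappa R/(2d))$ have $\lambda_j$-measure at least $\kappa^d/60$.*

*Proof.* Let $\kappa'=(1-1/d)\kappa$, and fix a direction $w$. The function $s\mapsto\kappa'D(x+sw)-s$ is positive at $0$, and decreases at rate at least $1-\kappa'$ because $D$ is $1$-Lipschitz. Let $s_w$ be its zero. Consider
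$$u=x+sw,\qquad (1-1/d)s_w\le s\le s_w .$$
Then $\|u-x\|\le\kappa'D(u)$, and consequently
$$R/2\le D(u)\le D(x)/(1-\kappa)<(c+1)R .$$
The safe ball at $u$ contains the ball around $x$ of radius $(\kappa-\kappa')D(u)\ge\kappa R/(2d)$.

We next bound the density at $u$. We have
$$\|p(u)-p(x)\|\le(1+\kappa)D(u)+D(x)+2\eta R\le(c+1)D(x)+2\eta R\le KR .$$
So $p(u)$ is crowded, whether or not it equals $p(x)$. Also $R/2\le\|u-p(u)\|\le KR$, and
$$\|u-p(u)\|\le(1+1/d)D(u)\le(1+1/d)^2s_w/\kappa' .$$
The density at $u$ is therefore at least $e^{-2}(\kappa'/s_w)^d/V$.

Integrating over the stated range of $s$ gives at least
$$e^{-2}\kappa'^d\big(1-(1-1/d)^d\big)\ge\frac{\kappa^d}{8e^2}\ge\frac{\kappa^d}{60}.$$
This bound does not depend on $w$, and averaging over $w$ proves the lemma. □

### 3.4 The result

**Theorem 3.4.** *In any norm on $\mathbb{R}^d$ and for any $\varepsilon>0$, every set of $n$ sites has a $(1+\varepsilon)$-diagram of size*
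$$O\big(n\,(1+2/\varepsilon)^d\,d^2\log^3(d+\varepsilon+1/\varepsilon)\big).$$
*Every cell is a ball or a shell, and has one representative.*

*Proof.* Let $Y_j$ be a maximal $\kappa R_j/(2d)$-separated subset of $X_j$. The set $X_j$ lies in $n_j$ balls of radius $3R_j$, so $|Y_j|\le n_j(13d/\kappa)^d$.

Take the safe balls at the points of a Poisson process with intensity $60\kappa^{-d}d\ln(13d/\kappa)\cdot\lambda_j$. By Lemma 3.3, for each $y\in Y_j$ the probability that none of them contains $B(y,\kappa R_j/(2d))$ is at most $(13d/\kappa)^{-d}$. When this happens, add the safe ball at $y$.

The chosen balls cover $X_j$. Their expected number is at most
$$n_j\big(1+60\kappa^{-d}d^2\ln(13d/\kappa)\ln(2K)\big).$$
Sum over $j$, and add the cells of Lemma 3.2. □

**Remark 3.5.** The balls of an arbitrary norm may have infinite VC dimension. To obtain cells to which Theorem 3.1 applies, let $\varepsilon'=(1-1/d)\varepsilon$. Approximate the norm within a factor $(1+\varepsilon)/(1+\varepsilon')$ by a polyhedral norm with $O(d+d/\varepsilon)^d$ facets, and apply Theorem 3.4 to that norm with $\varepsilon'$. The size grows by a constant factor, and the cells come from a family of VC dimension $O(d^2\log(d+1/\varepsilon))$.

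## 4 Euclidean space

Theorem 3.1 uses more than exponentially many sites. With subexponentially many sites, Euclidean space admits a smaller base, which we now determine. In this section $c>1$ is fixed and $d\to\infty$.

We use standard facts about the uniform probability measure on the unit sphere of $\mathbb{R}^d$ [9, 17]. For a unit vector $x$ and $s\ge0$, the cap $\{p:\langle x,p\rangle\ge s\}$ has measure at most $e^{-ds^2/2}$. A cap of angular radius $\theta\le\pi/2$ has measure at most $(\sin\theta)^{d-1}$. By Lévy's inequality, caps have the smallest neighborhoods among all sets of a given measure.

### 4.1 Lower bound

**Theorem 4.1.** *Let $d^2\le n\le2^{o(d)}$, let $\mathcal F$ have VC dimension at most $n/d^2$, and let $t\le n/d$. There is a set of at most $n$ sites in Euclidean space for which every $(\mathcal F,t)$-diagram has size at least $\big(c^2/(c^2-1)-o(1)\big)^d$.*

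*Proof.* Fix $\theta\in(0,\pi/2)$ with $\sin\theta>1-1/c^2$. Choose a constant $\zeta>0$ such that
$$r=\sqrt{2-2\sin\theta}+\zeta<\sqrt2/c .$$
Let $\mu$ be uniform on the unit sphere, and let $(Q,\nu)$ be its discretization at precision $\zeta$. Then $\ln|Q|=O(d)$, so $m=o(n)$.

Let $s=\sqrt{2\ln(8n)/d}=o(1)$ and $R=\sqrt{2-2s}$. Condition (i) of Lemma 2.1 holds, and $cr<R$ for large $d$.

Put $N=\frac12(\sin\theta)^{1-d}$. If $\nu(A)\ge1/(2N)$, then $\tilde A$ has at least the measure of a cap of angular radius $\theta$. By Lévy's inequality, at least half of the sphere is within angle $\pi/2-\theta$ of $\tilde A$. This angle corresponds to distance $r-\zeta$. Thus $\mu(A^r)\ge1/2\ge2m/n$, which is (ii). The theorem follows because $\sin\theta$ can be arbitrarily close to $1-1/c^2$. □

A common way to obtain correctness for all queries is to consult many independent structures, as in [15]. Theorem 4.1 bounds how many are needed when each structure is a partition.

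**Corollary 4.2.** *Let $d^4\le n\le2^{o(d)}$, and let $\mathcal F$ have VC dimension at most $n/d^4$. There is a set of at most $n$ sites with the following property. Suppose that each of $T$ partitions has at most $S\ge2$ cells, all from $\mathcal F$, and that each cell stores at most $n/d^4$ sites. If every query finds a $c$-approximate nearest neighbor in one of its $T$ cells, then*
$$T\ln S\ge(1-o(1))\,d\ln\frac{c^2}{c^2-1}.$$

*Proof.* We may assume that $T\le T_0=\lceil 2d\ln(c^2/(c^2-1))\rceil$. The common refinement is a diagram with at most $S^T$ cells, each storing at most $n/d$ sites. Apply Theorem 4.1 to the family of intersections of at most $T_0$ members of $\mathcal F$. □

### 4.2 Outline of the construction

Consider first an idealized case in which the sites and the query $x$ are unit vectors. Suppose we have learned the projection $u$ of $x$ onto some subspace, and $|x-u|=\rho$. If $u$ is orthogonal to all sites, then every site is at squared distance at least $2-2\rho$ from $x$. A site at squared distance $2$ is then a correct answer as soon as $\rho\le1-1/c^2$. Reaching this value of $\rho$ should take about $\rho^{-d}$ leaves.

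Three things are missing from this picture. The scale of the query is unknown, the vector $u$ may be correlated with some sites, and there may be no site at the predicted distance. Lemma 4.3 and the proof of Theorem 4.7 deal with the first problem. The two loops of Algorithm 1 deal with the other two.

From now on $n\le\exp(d^{1/10})$. Fix constants $\eta\in(0,1/8]$ and $\alpha_0\in(0,1)$, assume that $d$ is large in terms of these, and set
$$M=\lceil d^{7/\eta}\rceil,\qquad \delta=d^{-4/9},\qquad \Delta=d^{-1/3},\qquad \omega=d^{-3}.$$

### 4.3 Subroutines

**Rough location.** The first subroutine finds the scale of the query up to a polynomial factor. It is used again in Section 5. In its statement and proof, $D$ is the Euclidean distance to $P$.

**Lemma 4.3.** *There is a search tree whose paths have cost $O(\log 2n)$ and weight $(nd)^{O(1)}$, such that each leaf stores a site $o$ and satisfies one of the following.*

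*(a) For every $x$ reaching the leaf, $o$ is a $(1-d^{-1/2})^{-1}$-approximate nearest neighbor, in both the Euclidean norm and the maximum norm.*

*(b) The leaf also stores $s>0$ such that $|x-o|\le s\le8n^3\sqrt d\,D(x)$ for every $x$ reaching it.*

*Proof.* Fix a unit vector $w$ such that $|\langle w,p-q\rangle|\ge|p-q|/(n^2\sqrt d)$ for all sites $p,q$. A random $w$ has this property with probability at least $1/2$.

Maintain a set $S$ of candidates, initially $P$. While $k=|S|\ge2$, let $B(z,r)$ be a smallest ball that is centered in $S$ and contains more than $k/2$ candidates. Mark $z$, and test whether $|x-z|>2r$.

If so, discard the candidates in $B(z,r)$. If this discards a nearest site, then $|x-z|\le2D(x)$.

Otherwise, sort $S$ along $w$ and set aside $\lfloor k/5\rfloor$ candidates at each end. More than $k/2$ remain, so by the minimality of $r$ two of them are at least $r$ apart. Between their projections there is a gap of length at least $r/(n^3\sqrt d)$ that contains the projection of no candidate. Test which side of the middle of this gap contains $\langle w,x\rangle$, and discard the candidates on the other side. There are more than $k/5$ of them. If this discards a nearest site, then $|x-z|\le2r\le4n^3\sqrt d\,D(x)$.

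After $O(\log n)$ rounds at most one candidate is left, and we mark it. A selection finds the marked site $o$ closest to $x$. It satisfies $|x-o|\le4n^3\sqrt d\,D(x)$.

Call $a>0$ *isolated* if no site has its distance from $o$ in $[a/d,\,da]$. Split $[0,\infty)$ into $\{0\}$ and $O(n\log d)$ intervals, each of which consists of isolated values or has endpoints within a factor $2$. Measure $a=|x-o|$. An interval of the second kind gives (b), and $a=0$ gives (a).

Suppose that $a$ is isolated. In either norm, $a/\sqrt d\le\|x-o\|\le a$. A site $q$ with $|q-o|<a/d$ satisfies $\|x-q\|\ge(1-d^{-1/2})\|x-o\|$. Every other site satisfies $\|x-q\|\ge(d-1)a/\sqrt d\ge\|x-o\|$. This gives (a). □

**Codebooks.** The second subroutine supplies directions that are nearly orthogonal to all sites, while every query is correlated with one of them.

**Lemma 4.4.** *Let $S$ be a set of at most $n$ vectors of length at most $2$, and let $W$ be a subspace of dimension at least $d/2$. There are unit vectors $w_1,\dots,w_M\in W$ such that $|\langle w_i,p\rangle|\le\delta$ for all $i$ and all $p\in S$, and*
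$$\max_i\langle w_i,z\rangle\ge\tau|z|\quad\text{for all }z\in W,\qquad\text{where }\ \tau=\sqrt{2(1-\eta)\ln M/d}\,.$$

*Proof.* Choose the vectors independently and uniformly from the unit sphere of $W$. The first property fails with probability at most $2nM\exp(-d\delta^2/16)=o(1)$, since $d\delta^2=d^{1/9}$.

A coordinate of a random unit vector of $W$ has density $\Omega(\sqrt d)(1-s^2)^{d/2}$ at $s$. Integrating over $[\tau,\tau+d^{-1/2}]$ shows that, for a unit vector $z\in W$, the cap $\{w:\langle w,z\rangle\ge\tau\}$ has measure
$$q\ge\exp\big(-(1+o(1))\tau^2d/2\big)=M^{-1+\eta-o(1)}.$$
Thus $Mq\ge d^6$ and $\log(1/q)=O(\log d)$. Caps have VC dimension $O(d)$, so with probability at least $3/4$ the sample meets all these caps. □

We call $w_1,\dots,w_M$ a *codebook* for $W$.

### 4.4 The construction

Suppose that the origin is a site and that $|x|\le1$. The nearest site to $x$ then lies in $S=P\cap B(0,2)$.

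The procedure maintains a subspace $L$ and a vector $y\in L$ that approximates the projection of $x$ onto $L$. For a vector $g$, write $g_L$ and $g_\perp$ for its components in $L$ and $L^\perp$.

The operation RECORD($g$) does nothing if $g\in L$. Otherwise it sets $f=g_\perp/|g_\perp|$ and measures $\langle x,f\rangle$, rounded *toward zero* to a multiple $\xi$ of $\omega$. It then adds $f$ to the span $L$, adds $\xi f$ to $y$, and returns $\xi$. This measurement has at most $3d^3$ outcomes.

```
procedure LOCATE(α)
    σ ← |x|², rounded up to a multiple of ω
    L ← {0},  y ← 0,  u ← 0              ▷ ρ always denotes √(σ − |y|²)
    while ρ > Δ/2 and |u|² + ρ² < ρ²/α² do
        RECORD( Σ_{p∈S} exp(⟨u,p⟩/δ) · p )
        Take a codebook for the orthogonal complement of L (Lemma 4.4).
        Select the codeword w that maximizes ⟨x,w⟩.
        ξ ← RECORD(w)
        u ← u + ξw
    end while
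    loop
        q ← a site of S closest to y
        if ⟨x, q⊥⟩ ≥ −Δ then return q
        RECORD(q)
    end loop
end procedure
```

Algorithm 1: Locating a query in the unit ball around a site.

The state of the procedure depends only on the outcomes of earlier measurements and selections, so the procedure defines a search tree. Rounding toward zero gives $|y|\le|x_L|\le1$ and $|x_L-y|\le\omega\sqrt d$. Hence, at all times,
$$|x_\perp|^2\le\rho^2\le|x_\perp|^2+d^{-2}. \tag{4.1}$$
Each call to RECORD decreases $\rho^2$ by exactly $\xi^2$.

**Lemma 4.5.** *For $\alpha\in[\alpha_0,1)$, every path of* LOCATE$(\alpha)$ *has cost $d^{O(1/\eta)}$ and weight at most $\alpha^{-(1+4\eta)d}\exp(d^{3/4})$.*

*Proof.* Consider the ratio $Z=(|u|^2+\rho^2)/\rho^2$, which starts at $1$. The first RECORD of a round leaves $u$ unchanged and does not increase $\rho$. So it does not decrease $Z$.

In every round other than the last, $\rho>\Delta/2$ throughout. By Lemma 4.4 and (4.1), the coefficient of the selected codeword satisfies
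$$\xi\ge\tau|x_\perp|-\omega\ge(1-o(1))\tau\rho .$$
Recording it leaves $|u|^2+\rho^2$ unchanged, and decreases $\rho^2$ by $\xi^2$. It therefore multiplies $Z$ by at least $\exp(2(1-2\eta)\ln M/d)$.

A round begins only if $Z<\alpha^{-2}$. Thus, if round $T$ begins, then
$$T\le1+\frac{d\ln(1/\alpha)}{(1-2\eta)\ln M}.$$
In particular $\dim L\le2T=o(d)$, which shows inductively that every required codebook exists.

One round has weight at most $M(3d^3)^2\le M^{1+\eta}$. Since $(1+\eta)/(1-2\eta)\le1+4\eta$, the first loop has weight at most $M^2\alpha^{-(1+4\eta)d}$.

Each unsuccessful iteration of the second loop records a unit vector $f$ with $|\langle x,f\rangle|>\Delta/2$, because $|q_\perp|\le2$. These vectors are orthonormal, so there are at most $4/\Delta^2=4d^{2/3}$ of them. The second loop and the measurement of $\sigma$ thus have weight $\exp(O(d^{2/3}\log d))$. The total cost is $O(dM)$. □

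**Lemma 4.6.** *The site $q$ returned by* LOCATE$(\alpha)$ *satisfies*
$$|x-q|^2\le\frac{D(x)^2+6\Delta}{1-\alpha}.$$

*Proof.* We first show that $u$ has small inner product with every site. Let $\Phi(u)=\sum_{p\in S}\exp(\langle u,p\rangle/\delta)$. When a codeword $w$ is selected, the gradient of $\Phi$ at $u$ lies in $L$, and is therefore orthogonal to $w$. Also $|\xi\langle w,p\rangle/\delta|\le|\xi|\le1$ for all $p\in S$. From $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\Phi(u+\xi w)\le(1+\xi^2)\,\Phi(u).$$
The values $\xi^2$ sum to at most $1$, so $\Phi(u)\le en$ at all times. Hence
$$\langle u,p\rangle\le\delta(1+\ln n)\le\Delta\qquad\text{for all }p\in S. \tag{4.2}$$

Now consider the state in which the procedure returns. For $p\in S$, define the predicted squared distance
$$E(p)=|y-p|^2+\rho^2=\sigma-2\langle y,p\rangle+|p|^2 .$$
Comparing with $|x-p|^2=|x|^2-2\langle x,p\rangle+|p|^2$ gives
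$$\Big|\,|x-p|^2-E(p)+2\langle x_\perp,p_\perp\rangle\Big|\le\omega+4\omega\sqrt d\le\Delta. \tag{4.3}$$

We claim that
$$2\rho|p_\perp|\le\alpha E(p)+2\Delta. \tag{4.4}$$
When the first loop ends, either $\rho\le\Delta/2$ or $|u|^2+\rho^2\ge\rho^2/\alpha^2$. Each condition persists in the second loop, which leaves $u$ unchanged and does not increase $\rho$. In the first case (4.4) follows from $|p_\perp|\le2$.

In the second case, project $y-p$ onto the span of the selected codewords, and onto $L^\perp$. These two subspaces are orthogonal, and the projection of $y$ onto the first is $u$. Thus
$$|y-p|^2\ge|u|^2-2\langle u,p\rangle+|p_\perp|^2 .$$
Together with (4.2), this yields
$$E(p)+2\Delta\ge|u|^2+\rho^2+|p_\perp|^2\ge\rho^2/\alpha^2+|p_\perp|^2\ge2\rho|p_\perp|/\alpha ,$$
which proves (4.4).

Let $p$ be a nearest site. By (4.1), (4.3) and (4.4),
$$D(x)^2\ge(1-\alpha)E(p)-3\Delta .$$
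The returned site $q$ minimizes $E$ and satisfies $\langle x_\perp,q_\perp\rangle\ge-\Delta$. So (4.3) gives $|x-q|^2\le E(q)+3\Delta\le E(p)+3\Delta$. The two inequalities imply the lemma. □

### 4.5 The result

**Theorem 4.7.** *Fix $c>1$ and $b>c^2/(c^2-1)$. For all sufficiently large $d$, every set of $n\le\exp(d^{1/10})$ sites in Euclidean $d$-space has a search tree with at most $b^d$ leaves and paths of cost $d^{O(1)}$, which returns a $c$-approximate nearest neighbor of every point of $\mathbb{R}^d$. In particular, its leaves form a partition of $\mathbb{R}^d$ that is a $c$-diagram.*

*Proof.* Choose $\alpha_0<1-1/c^2$ and $\eta$ such that $\alpha_0^{-(1+4\eta)}<b$. Begin with the tree of Lemma 4.3. In case (a) we are done.

In case (b) we have a site $o$ and a radius $s$ with $|x-o|\le s$. Let $\gamma=d^{-1/4}$. Run LOCATE$(1-\gamma)$ with origin $o$ and unit of length $s$, and let $q$ be its answer. If $|x-q|\le s/2$, replace $(o,s)$ by $(q,s/2)$ and repeat.

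We always have $D(x)\le s$, so there are $O(\log(nd))=O(d^{1/10})$ repetitions. By Lemma 4.5, each has weight $\exp(O(d^{3/4}))$. The total weight so far is $2^{o(d)}$.

When the repetitions stop, Lemma 4.6 gives $D(x)^2/s^2+6\Delta\ge\gamma/4$. Since $\Delta=o(\gamma)$, it follows that $D(x)^2/s^2\ge\gamma/8$. Now run LOCATE$(\alpha_0)$ once, with the same origin and unit. Its answer $q$ satisfies
$$|x-q|^2\le\frac{1+48\Delta/\gamma}{1-\alpha_0}\,D(x)^2\le c^2D(x)^2$$
for large $d$. Every path has weight at most $\alpha_0^{-(1+4\eta)d}\,2^{o(d)}\le b^d$, which bounds the number of leaves. □

The cells of this partition come from a family of VC dimension $d^{O(1)}$. So for $d^{\omega(1)}\le n\le\exp(d^{1/10})$, Theorems 4.1 and 4.7 match.

## 5 The maximum norm

In the maximum norm the optimal base is a step function of $\varepsilon$. It equals $1$ when $c>3$, which is consistent with the quasi-polynomial $3$-approximate data structure of Indyk [14].

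**Theorem 5.1.** *Fix $\varepsilon>0$, let $k=\lceil2/\varepsilon\rceil$, and consider the maximum norm with $d\to\infty$.*

*(a) If $d^{\omega(1)}\le n\le2^{o(d)}$, and both $t$ and the VC dimension of $\mathcal F$ are $n^{o(1)}$, then for some set of at most $n$ sites every $(\mathcal F,t)$-diagram has size at least $k^d2^{-o(d)}$.*

*(b) If $2/\varepsilon$ is not an integer and $n\le\exp(d^{1/10})$, then every set of $n$ sites has a search tree with at most $k^d2^{o(d)}$ leaves and paths of cost $d^{O(1)}$, which returns a $(1+\varepsilon)$-approximate nearest neighbor of every point.*

*Proof of (a).* We may assume that $k\ge2$. Put $r=k-1$ and $R=k+1$. Since $k-1<2/\varepsilon$, we have $cr<R$. Let $\nu$ be uniform on
$$Q=\{-(k-1),-(k-3),\dots,k-1\}^d .$$
For $1\le i\le d$ and $1\le j\le k-1$, let $b_{ij}(x)$ be $1$ if $x_i\ge2j-k+1$, and $0$ otherwise. These bits determine $x\in Q$.

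The number $x_i$ is always within $r$ of $0$. It is within $r$ of $2j$ exactly when $b_{ij}(x)=1$, and within $r$ of $2j-2k$ exactly when $b_{ij}(x)=0$. Whenever one of these distances exceeds $r$, it is at least $R$.

Let $a=1-(8n)^{-1/d}=o(1)$. A random site has independent coordinates. Coordinate $i$ is $0$ with probability $1-2a$. Otherwise it is *active*: it chooses $j$ uniformly, and takes the value $2j$ or $2j-2k$ with equal probability. Let $J$ be the set of pairs $(i,j)$ chosen in this way.

The site thus prescribes a uniformly random value for each bit in $J$. It is within $r$ of the queries that have all the prescribed bits, and at distance at least $R$ from the others. A fixed query has the prescribed bits with probability $(1-a)^d=1/(8n)$. This is condition (i) of Lemma 2.1.

For $A\subseteq Q$, let $\pi_J(A)$ be the number of patterns that points of $A$ exhibit on the bits in $J$. Then
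$$\mu(A^r)=\mathbf E\big[2^{-|J|}\pi_J(A)\big]=\frac1{8n}\,\mathbf E'\big[\pi_J(A)\big],$$
where under $\mathbf E'$ each coordinate is active with probability $a'=a/(1-a)\ge\ln(8n)/d$.

Shearer's inequality [11] states that if a random index set contains each index with probability at least $p$, then the expected entropy of the variables it indexes is at least $p$ times the entropy of all the variables. Apply it to the bits of a uniformly random point of $A$, with $p=a'/(k-1)$. The entropy of the bits in $J$ is at most $\ln\pi_J(A)$. By Jensen's inequality,
$$\mathbf E'[\pi_J(A)]\ge|A|^{a'/(k-1)} .$$

Fix $\beta>0$, and let $N=\frac12k^de^{-\beta d}$. If $\nu(A)\ge1/(2N)$, then $|A|\ge e^{\beta d}$, and so $\mu(A^r)\ge n^{\beta/k}/(8n)$. Since $m=n^{o(1)}$, condition (ii) holds for large $d$. As $\beta$ is arbitrary, (a) follows. □

*Proof of (b).* Since $k>2/\varepsilon$, there is a constant $\gamma>0$ with $2(1+\gamma)/k\le\varepsilon$. Begin with the tree of Lemma 4.3. At a leaf of its first kind we are done. At a leaf of its second kind, $r_0=s/(8n^3d)$ satisfies $r_0\le D(x)\le s$, where $D$ now refers to the maximum norm.

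The following *trial* at radius $r$ either finds a point $z$ with $\|x-z\|\le r$, or proves that $D(x)>r$. Start with $S=P$. While $S$ is not empty, let $z$ be a coordinatewise median of $S$. One selection with $2d+1$ outcomes either shows that $\|x-z\|\le r$, which ends the trial, or finds a coordinate $i$ and a sign with $\pm(x_i-z_i)>r$. In the latter case, discard the sites $p$ with $\pm(p_i-z_i)\le0$. They make up at least half of $S$, and all of them are farther than $r$ from $x$.

Run trials at the radii $r_0,(1+\gamma)r_0,(1+\gamma)^2r_0,\dots$ until one returns a point $z$. This happens at a radius $r\le(1+\gamma)D(x)$, after $O(\log(nd))$ trials. The weight so far is $\exp(O(\log^2(nd)\log d))=2^{o(d)}$.

Finally, divide the cube $B(z,r)$ into $k^d$ equal cubes, and find the one containing $x$ by $d$ measurements. Its center is within $r/k$ of $x$. Return the site nearest to that center. Its distance from $x$ is at most $D(x)+2r/k\le(1+\varepsilon)D(x)$. □
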